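# Stabilization of Stackelberg Game-Based Control Systems: Rank Tests and a Parity Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a deterministic discrete-time linear system in which a leader applies a constant state feedback and a follower gives an open-loop best response for a quadratic cost. The cost has nonnegative weights and is positive definite in the follower's own input. No controllability, observability or invertibility is assumed. We show that the leader can sustain a stable closed loop if and only if one rank condition holds. The main result concerns the stronger requirement that the finite-cost outcome be unique and stable for every gain in some nonempty open set. This is possible if and only if two rank conditions and a parity condition hold. The key step is a lemma on the number of zeros in the unit disc that can be attained in a real linear space of polynomials.

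**Keywords:** stabilization, game-based control system, Stackelberg strategy, forward and backward difference equations, determinacy

## 1 Introduction

In a game-based control system (GBCS), some inputs belong to agents who pursue their own objectives. A regulator may be able to use their reaction to reach modes that it cannot reach directly. The same reaction may also cancel its action. Zhang and Guo developed this framework and gave algebraic conditions for the controllability [3] and stabilizability [4] of linear GBCSs whose agents play a Nash equilibrium.

Sun, Xu and Zhang [1] posed the stabilization problem for a discrete-time GBCS with one leader and one follower; see also the journal article [2]. Our references to statements and equations are to [1]. That paper gives the leader an auxiliary cost with state weight $Q_2$. It assumes that $(A,B_1)$ is controllable, that $(A,Q_2^{1/2})$ is observable, and that a matrix $\Upsilon$ depending on the unknown solution is invertible. Its Theorem 2 states that stabilization is then equivalent to the existence of a unique positive definite solution of coupled algebraic Riccati equations (AREs).

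This leaves two questions. The first is to decide stabilizability directly from the data. The criterion of [1] needs correction here, since Example 1 below is stabilizable and has several positive definite solutions. Such multiplicity is known for discretionary policy [5].

The second question is whether the stable trajectory is the only one compatible with the leader's gain. The follower anticipates the leader's future inputs, and these depend on what the follower does, so one gain may have many outcomes. For a given linear model, uniqueness is decided by the root count and rank condition of Blanchard and Kahn [6]. Loisel [7] studies when a given path can be made the unique local equilibrium by rules that may use histories of observations. With a constant gain on the current state, the design becomes a static output feedback problem, because the follower's costate is not fed back. General static output feedback stabilization is NP-hard [8]. Moreover, a single-input leader has fewer gains than there are eigenvalues whenever a costate is present, so full pole placement is unavailable.

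We answer both questions for arbitrary system matrices.

- Theorem 1 solves the stabilization problem of [1] without its three assumptions. The criterion is a Kalman-type rank test, in the spirit of [3, 4], and the gains are explicit.
- Theorem 2, the main result, characterizes the systems that have a nonempty open set of gains with a unique and stable outcome. Besides two rank conditions, the only obstruction is one of parity. We are not aware of an earlier characterization of this property.

The auxiliary cost of the leader is not needed, and we make no claim about minimizing it.

Section 2 states the problems. Section 3 describes the follower's response and proves the lemma on polynomials. Section 4 contains the stabilization theorems, Section 5 gives examples, and Section 6 concludes.

*Notation:* $\mathbb D$ is the open unit disc and $\mathbb T$ is the unit circle. A matrix is Schur if its eigenvalues lie in $\mathbb D$. Zeros and eigenvalues are counted with multiplicity. "Generic" means outside a proper algebraic subset. $\mathbb R[t]_{<d}$ denotes the real polynomials of degree less than $d$.

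## 2 Problem Formulation

Consider the GBCS
$$x_{k+1}=Ax_k+B_1u_k+B_2v_k,\qquad x_k\in\mathbb R^n, \tag{2.1}$$
where $u_k\in\mathbb R^{m_1}$ is the follower's input and $v_k\in\mathbb R^{m_2}$ is the leader's. They are written $u^1_k$ and $u^2_k$ in [1]. The follower's cost is
$$J_1=\sum_{k=0}^\infty\left(x_k^TQ_1x_k+u_k^TR_{11}u_k+v_k^TR_{12}v_k\right), \tag{2.2}$$
with $Q_1=C^TC\ge0$, $R_{11}>0$ and $R_{12}\ge0$. These are the only standing assumptions.

As in [1], the follower takes the sequence $v$ as given. A trajectory $(x,u,v)$ is *rational* if $J_1$ is finite and $u$ minimizes $J_1$ over all sequences, for the given $x_0$ and $v$. An *outcome* of a gain $K\in\mathbb R^{m_2\times n}$ is a rational trajectory with $v_k=Kx_k$ for all $k$. The gain $K$ is *determinate* if it has exactly one outcome from each $x_0$ and this outcome satisfies $x_k\to0$.

**Problem 1** ([1])**:** Decide whether there are gains $K^1,K$ such that $A+B_1K^1+B_2K$ is Schur and the inputs $u_k=K^1x_k$, $v_k=Kx_k$ generate a rational trajectory from every $x_0$.

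**Problem 2:** Decide whether there is a nonempty open set of determinate gains.

Openness means that the design tolerates small errors in the gain.

## 3 Preliminary Results

### 3.1 The optimization of the follower

By the Kalman decomposition of $(A,B_1,C)$, we may use coordinates $x=(x^h,x^o,x^e)$ in which
$$A=\begin{bmatrix}A_h&*&*\\0&A_o&*\\0&0&A_e\end{bmatrix},\qquad B_1=\begin{bmatrix}*\\B_o\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&C_o&*\end{bmatrix}.$$
Here $(A_o,B_o,C_o)$ is controllable and observable, of order $r\ge0$. Let $\nu$ be the total number of eigenvalues of $A_h$ and $A_e$ outside $\mathbb D$. These are the unstable modes that the follower either ignores or cannot influence.

**Lemma 1:** A trajectory with $J_1<\infty$ is rational if and only if there is $p\in\ell^2(\mathbb R^r)$ such that
$$u_k=-R_{11}^{-1}B_o^Tp_{k+1},\qquad p_k=A_o^Tp_{k+1}+C_o^TCx_k,\qquad k\ge0. \tag{3.1}$$
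The sequence $p$ is unique.

**Proof:** A variation $\delta u$ changes $Cx_k$ by $C_o\xi_k$, where $\xi_0=0$ and $\xi_{k+1}=A_o\xi_k+B_o\delta u_k$. By observability, the cost stays finite exactly when $\delta u$ and $\xi$ lie in $\ell^2$. These variations form the kernel of the bounded operator
$$\mathcal T:(\xi_{k+1},\delta u_k)_{k\ge0}\mapsto(A_o\xi_k+B_o\delta u_k-\xi_{k+1})_{k\ge0}$$
on $\ell^2$. This operator is onto because $(A_o,B_o)$ is stabilizable, so $(\ker\mathcal T)^\perp=\operatorname{im}\mathcal T^*$.

By convexity, $u$ is optimal exactly when $(C_o^TCx_{k+1},R_{11}u_k)_{k\ge0}$ is orthogonal to $\ker\mathcal T$. Writing this sequence as $-\mathcal T^*(p_{k+1})_{k\ge0}$ gives (3.1), where the second equation at $k=0$ defines $p_0$. Uniqueness holds because $\mathcal T^*$ is injective. ∎

With $y_k=(x_k,p_k)$, equations (2.1) and (3.1) become the forward and backward difference equations (FBDEs)
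$$Ey_{k+1}=Hy_k+Bv_k,\qquad x_k=\Pi y_k, \tag{3.2}$$
where
$$E=\begin{bmatrix}I&B_1R_{11}^{-1}B_o^T\\0&A_o^T\end{bmatrix},\quad H=\begin{bmatrix}A&0\\-C_o^TC&I\end{bmatrix},\quad B=\begin{bmatrix}B_2\\0\end{bmatrix},\quad \Pi=\begin{bmatrix}I&0\end{bmatrix}.$$

**Lemma 2:** There are real invertible matrices $U$ and $V=[V_-\ V_+]$ such that
$$U(zE-H)V=\operatorname{diag}(zI-F_-,\ I-zF_+), \tag{3.3}$$
where $F_-$ is Schur of order $n-\nu$, and $F_+$ has order $r+\nu\le n$ and spectrum in $\overline{\mathbb D}$. Each of $X_-=\Pi V_-$ and $X_+=\Pi V_+$ has full column rank.

**Proof:** In the order $x^h,(x^o,p),x^e$, the pencil is block upper triangular. Its diagonal blocks are $zI-A_h$, the symplectic pencil of the regulator problem for $(A_o,B_o,C_o)$, and $zI-A_e$. For a controllable and observable triple, the symplectic pencil is regular, with $r$ eigenvalues in $\mathbb D$ and none on $\mathbb T$ [9]. The Weierstrass form now gives (3.3).

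Fix $a\in(0,1)$ with $E-aH$ invertible, and put
$$\mathcal A=(E-aH)^{-1}(H-aE). \tag{3.4}$$
The spaces $\mathcal X_\pm=\operatorname{im}V_\pm$ are the spectral subspaces of the block upper triangular matrix $\mathcal A$, with $\mathcal X_-$ belonging to $\mathbb D$ and $\mathcal X_+$ to its complement.

Suppose that $(0,p_0)$ lies in one of them. Since its component $x^e$ is zero, its middle component lies in the corresponding subspace of the middle block. It is therefore the value at time $0$ of an unforced solution $(x^o_k,p_k)$ of the middle block, which decays either on $k\ge0$ or backward on $k\le0$. Along this solution,
$$x_k^{oT}p_k-x_{k+1}^{oT}p_{k+1}=|C_ox^o_k|^2+|R_{11}^{-1/2}B_o^Tp_{k+1}|^2.$$
Sum over the half-line and use $x^o_0=0$. Both terms on the right must vanish, so $p_k=A_o^Tp_{k+1}$ and $B_o^Tp_{k+1}=0$ there. Controllability gives $p_0=0$. ∎

Write $UB=\begin{bmatrix}B_-\\B_+\end{bmatrix}$ and $y_k=V_-\alpha_k+V_+\beta_k$. Then (3.2) reads
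$$\alpha_{k+1}=F_-\alpha_k+B_-v_k,\quad \beta_k=F_+\beta_{k+1}+B_+v_k,\quad x_k=X_-\alpha_k+X_+\beta_k. \tag{3.5}$$
The transfer matrix from the leader to the state, including the follower's reaction, is
$$G(z)=\Pi(zE-H)^{-1}B=X_-(zI-F_-)^{-1}B_-+X_+(I-zF_+)^{-1}B_+. \tag{3.6}$$

Let $\mathcal R_+$ be the reachable subspace of $(F_+,B_+)$. On every rational trajectory with $x_k\to0$,
$$\beta_k\in\mathcal R_+\quad\text{for all }k. \tag{3.7}$$
Indeed, the classes modulo $\mathcal R_+$ satisfy $\bar\beta_k=\bar F_+\bar\beta_{k+1}$ and tend to zero. They lie in the intersection of the ranges of all powers of $\bar F_+$. On that space $\bar F_+$ is invertible, and its inverse has no eigenvalue in $\mathbb D$. No nonzero orbit of this inverse tends to zero, which proves (3.7).

The next lemma is the Blanchard–Kahn test [6] in the present setting.

**Lemma 3:** A gain $K$ is determinate if and only if both of the following hold.

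- **(a)** The pencil $zE-H-BK\Pi$ is regular, and $\Pi$ maps its deflating subspace for $\mathbb D$ bijectively onto $\mathbb R^n$.
- **(b)** The pair $\left(A+B_2K,\begin{bmatrix}C\\R_{12}K\end{bmatrix}\right)$ is detectable.

**Proof:** If (b) fails, an undetectable mode gives a real trajectory with $u=0$ and $J_1=0$ that does not decay. This trajectory is an outcome, so $K$ is not determinate.

If (b) holds, every outcome has $x\in\ell^2$. By Lemma 1, outcomes correspond bijectively to the $\ell^2$ solutions of $Ey_{k+1}=(H+BK\Pi)y_k$. A singular pencil has a nonzero solution $z^ky_z$ for every $z\in(0,1)$, so these solutions form an infinite-dimensional space and uniqueness fails. For a regular pencil, they are parametrized by $y_0$ in the deflating subspace for $\mathbb D$. ∎

### 3.2 The assignment of zeros

Let $\mathcal L$ be a real space of dimension $d+1$ consisting of polynomials of degree at most $N\le2d-1$. Evaluation defines a rational map $\gamma:\mathbb P^1\to\mathbb P^d$ of degree at most $N$. Its image lies in no hyperplane and so has degree at least $d$. Therefore
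$$\gamma\text{ is birational onto its image.} \tag{3.8}$$

If a real polynomial $f$ has $j$ zeros in $\mathbb D$ and $f(\pm1)\ne0$, then $(-1)^jf(1)f(-1)>0$. The next lemma shows that, for a range of $j$, this sign is the only restriction.

**Lemma 4:** Let $\mathcal L$ be a space of real polynomials of degree at most $N$, with $\dim\mathcal L=d+1$ and no common zero on $\mathbb T$. Let $N-d<j\le d$, and suppose that $(-1)^jf(1)f(-1)>0$ for some $f\in\mathcal L$. Then some member of $\mathcal L$ has exactly $j$ zeros in $\mathbb D$ and none on $\mathbb T$.

**Proof:** As in Neimark's classical D-decomposition, we follow zeros across $\mathbb T$. The difficulty is that several pairs may be forced to cross together. There are four steps.

*Step 1: Reduction to $N=2d-1$ and $j=d$.* We use induction on $d$. If $d=1$, then $N=j=1$ and $f=z$ works.

Let $d\ge2$. By (3.8), for all but finitely many real $c$, evaluation at $c$ is not proportional to evaluation at any point of $\mathbb T$. It also lies outside the span of the evaluations at $\pm1$, again with finitely many exceptions. For such $c$, the space
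$$\mathcal L'=\{f/(z-c):f\in\mathcal L,\ f(c)=0\}$$
has dimension $d$ and no common zero on $\mathbb T$. Moreover, $f(c)=0$ can be imposed without changing $f(\pm1)$.

If $j<d$, take $c>1$ and apply the induction hypothesis to $\mathcal L'$ and $j$. If $j=d>N-d+1$, take $|c|<1$ and apply it to $\mathcal L'$ and $j-1$.

The remaining case is $N=2d-1$, $j=d$. Call $f$ *good* if it has $d$ zeros in $\mathbb D$ and none on $\mathbb T$. Suppose, for a contradiction, that $\mathcal L$ has no good member.

*Step 2: Polynomials with two pairs of zeros on $\mathbb T$.* Put $t=z+1/z$. Each polynomial of degree at most $2d-1$ has a unique representation
$$f(z)=z^{d-1}\big(f_0(t)+zf_1(t)\big),\qquad f_0,f_1\in\mathbb R[t]_{<d},$$
and we identify $f$ with $(f_0,f_1)$. For $t_1,t_2\in(-2,2)$, let $\mathcal L(t_1)$ and $\mathcal L(t_1,t_2)$ consist of the members of $\mathcal L$ divisible by $t-t_1$ and by $(t-t_1)(t-t_2)$, respectively. These are proper subspaces. The set $\mathcal W=\bigcup\mathcal L(t_1,t_2)$ consists of the members with at least four nonreal zeros on $\mathbb T$, together with $0$.

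We claim that $\mathcal W$ is the union of a semialgebraic set of codimension at least two and finitely many hyperplanes of the form $\mathcal L(t_1,t_2)$. For $d=2$ we have $\mathcal W=\{0\}$, so let $d\ge3$.

The *rank* of a subspace $\mathcal M$ at $t_1$ is the dimension of its space of values $(f_0(t_1),f_1(t_1))$. We use the following observation.

> (∗) If $\mathcal M$ has rank at most one at infinitely many points, its members are polynomial multiples of one vector $e(t)$ with coprime entries. Hence $\dim\mathcal M\le d$. If they also all vanish at $t_1$, then $\dim\mathcal M\le d-1$. Equality in this last bound forces $e$ to be constant and $\mathcal M=e\,(t-t_1)\mathbb R[t]_{<d-1}$.

By (∗), $\mathcal L$ has rank two at all but finitely many points of $(-2,2)$. Call the points of rank two *ordinary*. At a point $z_0\in\mathbb T$ over an ordinary point, $h(z_0)$ takes every complex value as $h$ runs over $\mathcal L$. A simple zero at $z_0$ can therefore be moved into $\mathbb D$ by a small perturbation. Since there is no good member, we obtain:

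> (∗∗) No member of $\mathcal L$ has $d-2$ zeros in $\mathbb D$ and, on $\mathbb T$, just one simple pair lying over an ordinary point.

We now exclude two degeneracies.

First, suppose that for two distinct ordinary points $t_1,t_1'$, the spaces $\mathcal L(t_1)$ and $\mathcal L(t_1')$ have rank at most one everywhere. They have the form in (∗), with constant vectors $e,e'$. As $d\ge3$, we have $e'(t-t_1)(t-t_1')\in\mathcal L(t_1)$, so $e'$ is parallel to $e$. Hence $\mathcal L\supset e\,\mathbb R[t]_{<d}$.

Write $e=(e_0,e_1)$ and $l(z)=e_0+e_1z$. If $l$ has a zero in $\mathbb D$, then $z^{d-1}l$ is good. If its zero is $\pm1$, a small perturbation of $z^{d-1}l$ in $\mathcal L$ is good, because $\pm1$ are not common zeros. Otherwise $z^{d-1}(t-t_1)l$ contradicts (∗∗). So this degeneracy is impossible.

Second, suppose that for infinitely many ordinary $t_1$ there is $t_2$ with $\mathcal L(t_1,t_2)=\mathcal L(t_1)$. A given $t_2$ serves only finitely many $t_1$. Otherwise $\mathcal L(t_2)$, which has dimension at most $d$, would have rank at most one at all these $t_1$. By (∗) it would equal each of these $\mathcal L(t_1)$, and its members would have infinitely many zeros.

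We thus obtain pairwise coprime quadratics $\phi_1,\phi_2,\dots$, such that divisibility by each imposes two conditions on $\mathcal L$. Let $q=\lfloor d/2\rfloor$, and let $\eta$ be a product of $q$ distinct $\phi_i$. The multiples of $\eta$ have dimension at least $d+1-2q$ in $\mathcal L$, and exactly $2(d-2q)$ in $\mathbb R[t]_{<d}^2$. Therefore $d=2q+1$ and $\mathbb R^2\eta\subset\mathcal L$.

The spans of the tails of $(\phi_i)$ stabilize to a space $\mathcal P$. Choose $q$ disjoint finite sets of the $\phi_i$, each spanning $\mathcal P$. By multilinearity, $\mathbb R^2\eta\subset\mathcal L$ for every product $\eta$ of $q$ elements of $\mathcal P$. Take coprime $\phi,\psi\in\mathcal P$ and put
$$\eta=(\phi^2+\psi^2)^{q/2}\quad(q\text{ even}),\qquad \eta=(\phi^2+\psi^2)^{(q-1)/2}\big(\psi(t_*)\phi-\phi(t_*)\psi\big)\quad(q\text{ odd}).$$
Here $t_*>2$ is chosen so that $\eta$ vanishes neither at $\pm2$ nor at a nonordinary point of $(-2,2)$. This excludes only finitely many $t_*$. If $\eta$ has no zero in $[-2,2]$, then $z^d\eta(t)$ is good by the argument principle. Otherwise $\eta$ has exactly one zero there, simple and ordinary, and $z^{d-1}\eta(t)$ contradicts (∗∗). So this degeneracy is also impossible.

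It follows that, for $t_1$ outside a finite set, $\mathcal L(t_1,t_2)$ has codimension at least three for all $t_2$, and codimension four for all but finitely many $t_2$. By symmetry, only finitely many pairs $(t_1,t_2)$ give codimension at most two. The pairs giving codimension three form a semialgebraic set of dimension at most one. Counting dimensions proves the claim.

*Step 3: Both extremes occur in one convex cone.* Call the hyperplanes in the claim *exceptional*. Remove them from the nonempty set
$$\{f\in\mathcal L:f(1)>0,\ (-1)^df(-1)>0\},$$
and let $\Omega$ be a component of what remains. It is an open convex cone. Let $\Theta$ be either $\mathbb D$ or $\{|z|>1\}$. We show that some member of $\Omega$ has at least $d-1$ zeros in $\Theta$.

If there is no exceptional hyperplane, choose $d-1$ real points of $\Theta$ whose evaluations are independent modulo those at $\pm1$. We can prescribe zeros at these points without changing $f(\pm1)$.

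Suppose now that there is an exceptional hyperplane, so that $d\ge3$. For a nonzero subspace $\mathcal M\subset\mathcal L$, let $c(\mathcal M)$ be its codimension and $\omega(\mathcal M)$ its number of common zeros on $\mathbb T$. Call $\mathcal M$ *rich* if $\omega\ge2c$. Since $\omega\le2d-1$, a rich subspace has dimension at least two.

Imposing $f(\pm1)=0$ on an exceptional hyperplane gives a rich subspace, with $c\le3$ and $\omega\ge6$. Let $\mathcal M$ be a minimal rich subspace of it. By minimality, no hyperplane of $\mathcal M$ has two additional common zeros on $\mathbb T$. This has two consequences.

1. $\mathcal M$ lies in every exceptional hyperplane, since each of them equals some $\mathcal L(t_1)$. Hence $\mathcal M+\Omega\subset\Omega$.
2. If $z_0\in\mathbb T$ is a nonreal common zero of multiplicity $\mu$, the real-linear map $f\mapsto f^{(\mu)}(z_0)$ sends $\mathcal M$ onto $\mathbb C$.

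Write $c=c(\mathcal M)$ and $\omega=\omega(\mathcal M)$. Fix $h\in\Omega$ that vanishes at none of these common zeros. Since $\dim\mathcal M=d+1-c$, some nonzero $f\in\mathcal M$ has at least $d-c$ zeros in $\Theta$. This property is open. We may therefore assume that $f$ has exactly the common multiplicity $\mu$ at each common zero $z_0\in\mathbb T$.

As $\varepsilon\downarrow0$, the zeros of $\pm f+\varepsilon h$ near $z_0$ satisfy
$$(z-z_0)^\mu\sim\mp\,\varepsilon\,\mu!\,h(z_0)/f^{(\mu)}(z_0).$$
The two signs together give $2\mu$ equally spaced directions. By consequence 2, a further small change of $f$ ensures that, at each nonreal $z_0$, none of them is tangent to $\mathbb T$. Exactly $\mu$ of them then point into $\Theta$. At $z_0=\pm1$, at least $\mu-1$ do.

So the two signs together send at least $\omega-2$ zeros into $\Theta$, and one sign sends at least $\omega/2-1\ge c-1$. For that sign and small $\varepsilon$, the polynomial $\pm f+\varepsilon h$ lies in $\Omega$ and has at least $(d-c)+(c-1)=d-1$ zeros in $\Theta$.

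*Step 4: Connectedness.* For $f\in\Omega$, the numbers of zeros in $\mathbb D$ and in $\overline{\mathbb D}$ both have the parity of $d$. Define the open sets
$$\Omega_+=\{f\in\Omega:\text{at least }d\text{ zeros in }\mathbb D\},\qquad \Omega_-=\{f\in\Omega:\text{at most }d\text{ zeros in }\overline{\mathbb D}\}.$$
Both are nonempty by Step 3 and parity. By Step 2, $\Omega\setminus\mathcal W$ is connected and dense in $\Omega$. Its members have at most two zeros on $\mathbb T$, so by parity it is covered by $\Omega_+\cup\Omega_-$. Hence $\Omega_+\cap\Omega_-\ne\emptyset$. Any member of this intersection is good, which is the required contradiction. ∎

## 4 Stabilization Results

The results are expressed through the following conditions on the data.

**(C0)** $\operatorname{rank}\,[X_-,\ X_+B_+,\ X_+F_+B_+,\ \dots,\ X_+F_+^{n-1}B_+]=n$.

**(C1)** $\operatorname{rank}\,[X_-,\ X_+F_+B_+,\ X_+F_+^2B_+,\ \dots,\ X_+F_+^{n}B_+]=n$.

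**(C2)** For every complex $\lambda$ with $|\lambda|\ge1$,
$$\operatorname{rank}\begin{bmatrix}A-\lambda I&B_2\\C&0\\0&R_{12}\end{bmatrix}\ge n.$$

**(C3)** If $G$ has no pole at $1$ or $-1$ and $G(1)=G(-1)$, then $\nu$ is even.

By (3.6), (C0) fails exactly when some $\xi\ne0$ has $\xi^TX_-=0$ and $\xi^TG\equiv0$. Likewise, (C1) fails exactly when some $\xi\ne0$ has $\xi^TX_-=0$ and $\xi^TG$ constant. Thus (C1) implies (C0). Condition (C2) need only be tested at the eigenvalues of $A$.

**Theorem 1:** For the GBCS (2.1)–(2.2), the following are equivalent.

1. From every $x_0$ there is a rational trajectory with $x_k\to0$.
2. Gains $K^1,K$ as in Problem 1 exist.
3. Condition (C0) holds.

In this case the gains can be taken as in (4.1) below.

**Proof:** Clearly 2 implies 1.

*Necessity (1 implies 3):* By (3.5) and (3.7), every $x_0$ lies in $\operatorname{im}X_-+X_+\mathcal R_+$. This is (C0).

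*Sufficiency (3 implies 2):* Choose $n$ distinct points of $(-1,1)$ that are not eigenvalues of $F_-$. Suppose that $\xi^T$ annihilates $X_-$ and the values of $G$ at these points. Then $\xi^TX_+\operatorname{adj}(I-zF_+)B_+$ has degree less than $n$ and has $n$ zeros. It vanishes identically, so $\xi=0$ by (C0).

We can therefore complete the columns of $X_-$ to a basis by vectors $G(z_i)w_i$, $i=1,\dots,\nu$, with each $z_i$ among the chosen points. Put
$$\begin{bmatrix}X\\P\end{bmatrix}=\big[V_-,\ (z_1E-H)^{-1}Bw_1,\ \dots,\ (z_\nu E-H)^{-1}Bw_\nu\big],$$
$$W=[0,\ w_1,\dots,w_\nu],\qquad \Lambda=\operatorname{diag}(F_-,z_1,\dots,z_\nu).$$
The matrix $X$ is invertible. Define
$$K=WX^{-1},\qquad K^1=-R_{11}^{-1}B_o^TP\Lambda X^{-1}. \tag{4.1}$$
The sequences $x_k=X\Lambda^kX^{-1}x_0$, $p_k=PX^{-1}x_k$ and $v_k=Kx_k$ solve (3.2) and decay exponentially. By Lemma 1, they give a rational trajectory with $u_k=K^1x_k$. The matrix $A+B_1K^1+B_2K=X\Lambda X^{-1}$ is Schur. ∎

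Statement 1 allows arbitrary leader sequences. Thus, when (C0) fails, nonlinear or history-dependent rules cannot stabilize the system against this follower either.

We now give the main result.

**Theorem 2:** The GBCS (2.1)–(2.2) has a nonempty open set of determinate gains if and only if (C1), (C2) and (C3) hold. The outcome of a determinate gain decays exponentially.

The proof uses two published facts.

- **(F1)** [10] For a generic static output gain, the closed-loop eigenvalues of the controllable and observable part of a linear system are simple and avoid any prescribed finite set.
- **(F2)** [11, Ch. III, §1] Consider an irreducible complex curve of degree $N$ in $\mathbb P^d$, $d\ge2$, that lies in no hyperplane. A generic hyperplane meets it in $N$ points, any $d$ of which are linearly independent.

**Proof:** Exponential decay follows from Lemma 3(a). Let $Z(\lambda)\subset\mathbb C^{n+m_2}$ be the kernel of the matrix in (C2). Property (b) of Lemma 3 says that the graph of $K$ meets $Z(\lambda)$ only at $0$ whenever $|\lambda|\ge1$.

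*Necessity:* Suppose that (C1) fails, and take $\xi\ne0$ with $\xi^TX_-=0$ and $\xi^TX_+F_+\mathcal R_+=0$. By (3.5) and (3.7), each decaying outcome satisfies $\xi^Tx_0=\xi^TX_+B_+Kx_0$. Every determinate gain thus satisfies $\xi^T=\xi^TX_+B_+K$. This cannot hold on an open set.

If (C2) fails, then $\dim Z(\lambda)>m_2$ for some $|\lambda|\ge1$. This space meets the graph of every gain nontrivially, so (b) always fails.

For (C3), suppose that $G(1)=G(-1)$ is finite. Choose $K$ in the open set with $\det(I-KG(1))\ne0$. We have
$$\det(I-KG(z))=\frac{\det(zE-H-BK\Pi)}{\det(zE-H)}. \tag{4.2}$$
By Lemmas 2 and 3, the number of zeros minus the number of poles of this function in $\mathbb D$ is $n-(n-\nu)=\nu$. The function is real and has the same nonzero value at $\pm1$, so this number is even.

*Sufficiency:* Steps 1–4 produce an open set of gains with property (a), and Step 5 deals with (b). If $\nu=0$, the pencil has no eigenvalue on $\mathbb T$, and (a) holds for all small $K$ by Lemma 2. So assume $\nu\ge1$ in Steps 1–4.

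*Step 1: An output feedback problem.* With $a$ and $\mathcal A$ from (3.4), put
$$B_a=(E-aH)^{-1}B,\qquad \mathcal B=(I+a\mathcal A)B_a,\qquad D=a\Pi B_a.$$
The substitution $z=(\zeta+a)/(1+a\zeta)$ preserves $\mathbb D$ and fixes $\pm1$. It gives
$$G(z)=D+\tilde G(\zeta),\qquad \tilde G(\zeta)=\Pi(\zeta I-\mathcal A)^{-1}\mathcal B.$$
Write $\mathcal A_L=\mathcal A+\mathcal BL\Pi$. It suffices to find a nonempty open set of $L$ such that
$$\Pi\text{ maps the spectral subspace of }\mathcal A_L\text{ for }\mathbb D\text{ bijectively onto }\mathbb R^n. \tag{4.3}$$

To see this, take such an $L$ with $I+DL$ invertible, and set $K=L(I+DL)^{-1}$. The map $L\mapsto K$ is a local diffeomorphism, and $I-KG=(I+LD)^{-1}(I-L\tilde G)$. By (4.2), the closed-loop pencil is regular and has $n$ eigenvalues in $\mathbb D$.

Choose $Y$ with $\Pi Y=I$ and $\mathcal A_LY=Y\Lambda$, where $\Lambda$ is Schur. Then $\hat Y=Y+aB_aL$ satisfies $\hat Y\Lambda-\mathcal A\hat Y=B_aL(I+a\Lambda)$. Equivalently,
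$$E\hat Y(\Lambda+aI)(I+a\Lambda)^{-1}=(H+BK\Pi)\hat Y.$$
The matrix $(\Lambda+aI)(I+a\Lambda)^{-1}$ is Schur and $\Pi\hat Y=I+DL$ is invertible. Hence (a) holds.

*Step 2: The dimension count.* Let $\mathcal R$ be the reachable subspace of $(\mathcal A,\mathcal B)$. It is invariant under every $\mathcal A_L$, and the map induced on the quotient does not depend on $L$. Call the eigenvalues of this map *fixed*, and let $s$ of them lie in $\mathbb D$. Put
$$N=\dim\mathcal R,\qquad d=\dim\Pi\mathcal R,\qquad j=n-s.$$

Condition (C1) says that $\Pi(\mathcal X_-+\mathcal R)=\mathbb R^n$, so $n\le d+s$. Also $\dim(\mathcal R\cap\mathcal X_-)=j-\nu$. Since $\Pi$ is injective on $\mathcal X_+$ by Lemma 2, we have $d\ge\dim(\mathcal R\cap\mathcal X_+)=N-j+\nu$. Therefore
$$N-d<j\le d. \tag{4.4}$$

Let $\chi_L$ be the characteristic polynomial of $\mathcal A_L|_{\mathcal R}$. Each eigenvector of $\mathcal A$ lies in the complexification of $\mathcal X_-$ or of $\mathcal X_+$. By Lemma 2, the system restricted to $\mathcal R$ is thus observable as well as controllable.

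*Step 3: Reduction to one input.* Take a generic pair $(L_0,b)$ with $L_0$ small and $b\in\mathbb R^{m_2}$. By (F1), the zeros of $\chi_{L_0}$ are simple and differ from $\pm1$ and from the fixed eigenvalues. Consequently $(\mathcal A_{L_0}|_{\mathcal R},\mathcal Bb)$ is controllable. Put
$$e(\zeta)=\operatorname{adj}(\zeta I-\mathcal A_{L_0}|_{\mathcal R})\mathcal Bb,\qquad g=\Pi e,\qquad f_\kappa=\chi_{L_0+b\kappa^T}=\chi_{L_0}-\kappa^Tg.$$
The vector $e(\zeta)$ never vanishes, and its values span $\mathcal R$. At a zero of $f_\kappa$, it is an eigenvector of $\mathcal A_{L_0+b\kappa^T}$.

Let $\mathcal L$ be the span of $\chi_{L_0}$ and the entries of $g$. These entries have degree less than $N$, so $\dim\mathcal L=d+1$. By observability, $\mathcal L$ has no common zero.

We verify the sign hypothesis of Lemma 4. By (F1), neither $\chi_L(1)$ nor $\chi_L(-1)$ vanishes identically in $L$. Suppose first that their ratio is nonconstant. For generic $(L_0,b)$, its derivative at $L_0$ is then nonzero in some direction $b\kappa^T$. The evaluations at $\pm1$ are thus independent on $\mathcal L$, and the hypothesis holds.

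Suppose instead that $\chi_L(1)=c\,\chi_L(-1)$ for all $L$, with $c\ne0$. We first show that $\chi_0(1)\ne0$. Otherwise, let $y\in\mathcal R$ be a real eigenvector of $\mathcal A$ for $1$. Since $\Pi$ is injective on $\mathcal X_+$, no eigenvector for $-1$ is mapped into $\mathbb R\Pi y$. So $-1$ remains observable when the output is taken modulo $\Pi y$. By (F1), some $L$ with $L\Pi y=0$ has $\chi_L(-1)\ne0$. This $L$ has $\chi_L(1)=0$, a contradiction.

Hence $\chi_0(\pm1)\ne0$, and $\tilde G$ is finite at $\pm1$. From $\chi_L=\chi_0\det(I-L\tilde G)$ we obtain
$$\det(I-L\tilde G(1))=\det(I-L\tilde G(-1))\quad\text{for all }L.$$
The terms linear in $L$ give $G(1)=G(-1)$, so $\nu$ is even by (C3). Since $\chi_0$ has $j-\nu$ zeros in $\mathbb D$, the sign of $c$ is $(-1)^j$. Thus $\chi_{L_0}$ satisfies the hypothesis.

By (4.4) and Lemma 4, some member of $\mathcal L$ has $j$ zeros in $\mathbb D$ and none on $\mathbb T$. After a small perturbation it has degree $N$, and so it is a multiple of some $f_\kappa$. There is therefore a nonempty open set $\mathcal O\subset\mathbb R^n$ of vectors $\kappa$ for which $f_\kappa$ has this distribution of zeros.

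*Step 4: Bijectivity.* For $\kappa\in\mathcal O$, the spectral subspace in (4.3) has dimension $j+s=n$. We show that $\Pi$ is bijective on it for generic $\kappa$. In this step we work over $\mathbb C$.

When $f_\kappa$ vanishes at no fixed eigenvalue, let $\mathcal F_\kappa$ be the spectral subspace of $\mathcal A_{L_0+b\kappa^T}$ for the $s$ fixed eigenvalues in $\mathbb D$. It is the kernel of a matrix of constant rank that is polynomial in $\kappa$. It satisfies $\mathcal F_\kappa\oplus\mathcal R=\mathcal X_-+\mathcal R$. Consider
$$\mathcal I=\{(\kappa,\zeta_1,\dots,\zeta_j): f_\kappa(\zeta_i)=0\text{ for all }i,\ \ g(\zeta_1),\dots,g(\zeta_j)\text{ independent}\}.$$
This is an affine bundle with fibre dimension $n-j$ over a nonempty Zariski open subset of $\mathbb C^j$. So it is irreducible of dimension $n$. Let $\mathcal I'$ be the Zariski open subset on which $\mathcal F_\kappa$ is defined and
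$$\Pi\mathcal F_\kappa+\operatorname{span}\{g(\zeta_1),\dots,g(\zeta_j)\}=\mathbb C^n. \tag{4.5}$$

The set $\mathcal I'$ has a point with $\kappa=0$. Indeed, $L_0$ is small, so $\mathcal F_0$ lies in a spectral subspace close to $\mathcal X_-$. By Lemma 2, $\dim\Pi\mathcal F_0=s$. Moreover $\Pi\mathcal F_0+\Pi\mathcal R=\mathbb C^n$, and $\mathcal R$ is spanned by the eigenvectors $e(\zeta)$ at the simple zeros of $\chi_{L_0}$. Some $j$ of these zeros therefore satisfy (4.5).

It follows that $\mathcal I\setminus\mathcal I'$ has dimension less than $n$. Over a generic $\kappa$, every point of $\mathcal I$ thus lies in $\mathcal I'$.

By (4.4), we have $N\le2d-1$. By (3.8) and (F2), for generic $\kappa$ the zeros of $f_\kappa$ are simple, and the evaluations on $\mathcal L$ at any $j\le d$ of them are independent. For $d=1$ this is trivial, since then $N=1$. At these zeros $\chi_{L_0}(\zeta_i)=\kappa^Tg(\zeta_i)$, so the vectors $g(\zeta_i)$ are independent too. Hence, for generic $\kappa$, every choice of $j$ zeros satisfies (4.5).

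Choose such a $\kappa$ in $\mathcal O$, and choose the $j$ zeros in $\mathbb D$. Then (4.3) holds for $L=L_0+b\kappa^T$. It persists for all nearby $L$, because $\chi_L$ has no zero on $\mathbb T$ and the fixed eigenvalues do not move.

*Step 5: Outcomes that do not decay.* Suppose first that $R_{12}=0$ and $C(zI-A)^{-1}B_2\equiv0$. Then $J_1$ does not depend on $v$. By strict convexity, the follower's best response is determined by $x_0$, so each gain has at most one outcome from $x_0$. Property (a) and Lemma 1 supply a decaying one. Every gain with (a) is thus determinate.

In all other cases, $\dim Z(\lambda)\le m_2-1$ for all but finitely many $\lambda$. At the exceptional values with $|\lambda|\ge1$, (C2) gives $\dim Z(\lambda)\le m_2$. The lines contained in the spaces $Z(\lambda)$, $|\lambda|\ge1$, therefore belong to a constructible family of complex dimension at most $m_2-1$. Requiring the graph of $K$ to contain a given line is either impossible or imposes $m_2$ independent affine conditions. Hence (b) holds for generic $K$.

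So (a) and (b) hold together on a nonempty open set, and Lemma 3 completes the proof. ∎

For comparison, consider a follower who takes the law $v_k=Kx_k$ into account when it deviates. This case is elementary.

**Proposition 1:** Suppose that the follower minimizes (2.2) subject to (2.1) and $v_k=Kx_k$. There is a gain $K$ for which, from every $x_0$, the minimum is finite and the optimal state tends to zero, if and only if $(A,[B_1\ B_2])$ is stabilizable and (C2) holds.

**Proof:** By standard regulator theory, $K$ has this property exactly when $(A+B_2K,B_1)$ is stabilizable and (b) holds. Necessity follows.

For sufficiency, if $B_1=0$, take any $K$ with $A+B_2K$ Schur. Otherwise use Heymann's lemma [12]: a controllable pair can be made controllable from any nonzero vector in its input range by state feedback. Apply it on the reachable subspace of $(A,[B_1\ B_2])$, with a vector in $\operatorname{im}B_1$. It shows that $(A+B_2K,B_1)$ has this same reachable subspace for some $K$, and hence for generic $K$. The pair is then stabilizable.

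By Step 5, (b) is also generic, unless $R_{12}=0$ and the reachable subspace of $(A,B_2)$ lies in $\ker C$. In that case, (C2) says that the pair induced by $(A,C)$ on the quotient by this subspace is detectable. Then (b) holds on the nonempty open set of gains that make $A+B_2K$ Schur on this subspace. ∎

## 5 Numerical Examples

In all examples the inputs are scalar and $R_{11}=R_{12}=1$.

**Example 1 (the AREs of [1] can have several positive solutions).** Take $A=10$ and $B_1=B_2=Q_1=1$, with leader's weights $Q_2=1000$ and $R_{21}=R_{22}=1$. Here $\nu=0$, so the system is stabilizable, and Assumptions 1 and 2 of [1] hold.

In the notation of [1], let $P^1$ be the positive root of its equation (4.1), and put
$$\ell=P^1+T,\qquad \pi=P^2,\qquad \omega=\frac{\ell^2+\pi}{(1+\ell)^2}.$$
Then $\Upsilon=(1+\ell)/(1+P^1)$, $Y=\ell/(1+\ell)$ and $K^2=-10\omega/(1+\omega)$. Equations (4.2)–(4.12) of [1] reduce to
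$$\pi=1000+\frac{100\,\omega}{1+\omega},\qquad \ell\left(1-\frac{100(1+\ell)}{(1+\ell)^2+\ell^2+\pi}\right)=1.$$
For $\ell\ge0$, the first equation has a unique positive root $\pi\in(1000,1100)$, which is continuous in $\ell$. The left side of the second is $0$ at $\ell=0$, exceeds $1.4$ at $\ell=2$, is negative at $\ell=20$, and tends to $+\infty$.

There are thus solutions with $\ell$ in $(0,2)$, $(2,20)$ and $(20,\infty)$, all with $\Upsilon>0$. The first has $\omega>100$ and the third has $\omega<4$, so their values of $P^2$ differ.

**Example 2 (the follower may defeat or help the leader).** Let
$$y_{k+1}=u_k+v_k,\qquad w_{k+1}=2w_k+2u_k+cv_k,$$
with state cost $y_k^2$. The best response is $u_k=-v_k/2$. Hence $\nu=1$, $\operatorname{im}X_-=\{w=0\}$ and $G=\big(\tfrac1{2z},\tfrac{c-1}{z-2}\big)^T$.

For $c=1$, both $(A,B_1)$ and $(A,B_2)$ are controllable, but (C0) fails. For $c=0$, the pair $(A,B_2)$ is not stabilizable, but (C1)–(C3) hold. In that case $K=[0\ \ 2]$ is determinate and gives $x_2=0$.

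In each of the next three examples, (C0) holds and exactly one condition of Theorem 2 fails.

**Example 3 (failure of (C1)).** Let
$$y_{k+1}=y'_k+v_k,\qquad y'_{k+1}=u_k,\qquad w_{k+1}=2w_k-2u_k-2v_k,$$
with state cost $y_k^2$. Then $u_k=-v_{k+1}/2$ and $\operatorname{im}X_-=\{w=0\}$, and the last entry of $G$ is the constant $1$. Since $w_{k+1}-v_{k+1}=2(w_k-v_k)$, stabilization forces the rule $v_k=w_k$. Under this rule, every $v\in\ell^2$ with $v_0=w_0$ gives an outcome.

**Example 4 (failure of (C2)).** Let
$$y_{k+1}=y'_k+v_k,\quad y'_{k+1}=y''_k,\quad y''_{k+1}=u_k,\quad w_{k+1}=2w_k+v_k,\quad w'_{k+1}=2w'_k-2u_k,$$
with state cost $y_k^2$. Then $u_k=-v_{k+2}/2$, $\nu=2$ and $\operatorname{im}X_-=\{w=w'=0\}$. The last two entries of $G$ are $1/(z-2)$ and $z^2/(z-2)$, so (C1) holds. However, the rank in (C2) at $\lambda=2$ is $4<5$. Every gain therefore has an exploding outcome of zero cost.

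**Example 5 (the parity obstruction).** Let $A=\operatorname{diag}(1,-1,2)$, $B_1=B_2=(1,1,1)^T$ and $Q_1=\operatorname{diag}(1,1,0)$. Then $\nu=1$ and
$$G(z)=\frac{(z^2-1)^2}{z^4-6z^2+1}\left(\frac1{z-1},\ \frac1{z+1},\ \frac1{z-2}\right)^T.$$
The entries are linearly independent and vanish at infinity, so (C1) holds. Condition (C2) also holds. Formula (4.1) with $z_1=0$ gives
$$K=\left[\,2+2\sqrt2,\ \ -\tfrac{2+2\sqrt2}{3},\ \ -\tfrac{22+16\sqrt2}{3}\,\right].$$
This gain solves Problem 1, with closed-loop eigenvalues $0$ and $\pm(\sqrt2-1)$. The pencil has a fourth eigenvalue in $\mathbb D$, near $0.57$, so the outcome is not unique.

No other gain is determinate either. Since $G(1)=G(-1)=0$, (4.2) shows that the pencil always has an even number of eigenvalues in $\mathbb D$, whereas Lemma 3 requires three.

## 6 Conclusion

For the deterministic two-player GBCS with an open-loop follower, the stabilization problem of [1] is decided by the rank condition (C0), and explicit gains are available. A nonempty open set of gains with a unique and stable outcome exists exactly when (C1), (C2) and (C3) hold, and none of these conditions follows from the other two. Both results require only $Q_1\ge0$, $R_{11}>0$ and $R_{12}\ge0$. Theorem 2 concerns open sets of gains. It does not decide whether exceptional determinate gains exist when (C3) fails.
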